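# Limits of Information Borrowing from Partially Compatible Trajectories: Exact Long-Horizon Minimax Risk under Lipschitz Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients who almost followed a dynamic treatment regime carry information about its value. We determine how much, for a threshold regime over $T\to\infty$ stages. Treatments are binary, and the design is a known Markov process with uniformly positive, bounded, Lipschitz transition densities and propensities. The outcome lies in $[0,1]$ and may depend on the whole trajectory. Each stage's treatment effect is $L$-Lipschitz in the current tailoring variable.

We obtain the limiting minimax risk over all estimators in closed form, and attain it with logistic compatibility weights. When treatment is assigned by a fair coin, error $\varepsilon\in(0,1/2)$ requires exactly
$$2^T\exp\Big\{-(\pi+o(1))\sqrt{2f\varepsilon T/(3L)}\Big\}$$
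patients, where $f$ is the stationary density of the tailoring variable at the threshold. For this design we prove two further limits. No fixed number of additional bounded derivatives changes the order $\sqrt T$ of the saving in the exponent. Estimators that use only outcomes and patterns of deviation, such as generalized compatibility weighting, save at most a factor $\exp\{O(T^{1/3})\}$.

## 1 Introduction

A dynamic treatment regime (DTR) chooses a patient's treatment at each visit from what has been observed so far (Murphy, 2003; Robins, 2004). Many regimes are threshold rules, such as treating whenever a biomarker falls below a cutoff. The *value* of a regime is the mean outcome if everyone followed it. Inverse probability weighting (IPW) estimates the value from the patients who happened to follow the regime at all $T$ stages. Such patients become exponentially rare as $T$ grows, and the variance of IPW grows accordingly (Liu, Bacon and Brunskill, 2020).

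Recent work recovers information from the remaining patients. Ye et al. (2024) weight trajectories by their number of matching stages. Si, Stephens and Moodie (2025) propose Generalized Compatibility Weighting (GCW), which gives each deviation a small weight, and Bootstrap Compatibility Windowing (BCW), which accepts deviations near the threshold. For fixed $T$ and a tuning exponent $k>0$, they obtain for GCW a variance reduction of $O(n^{-k-1})$ with bias $O(n^{-k})$. They suggest that nonlinear kernels or higher-order borrowing might do better. This leaves open how much the best possible borrowing can achieve, especially over long horizons, where compatible patients are scarcest.

The closest general result is due to Chatterjee and Diaconis (2018). They identify the logarithm of the sample size needed by importance sampling as a Kullback–Leibler divergence, up to the fluctuations of the log weight. In our setting this gives $KT+O(\sqrt T)$ for a design constant $K$. Their result concerns importance sampling itself, and we will see that the entire benefit of borrowing lies inside its error term.

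Minimax theory is available for a single stage, both for bandits (Ma et al., 2022) and under Lipschitz restrictions (Armstrong and Kolesár, 2021). For long horizons there are exponential lower bounds in other models (e.g., Jajoo, 2026), and large gains from changing the estimand (Kim, Kennedy and Naimi, 2021). Smoothing a decision rule is also an established device (Horowitz, 1992; Whitehouse et al., 2025). To our knowledge, the long-horizon minimax risk of a fixed threshold regime under smooth treatment effects has not been determined.

We study known, regular Markov designs, outcomes in $[0,1]$, and treatment effects that are Lipschitz in the current tailoring variable. The last condition formalizes the premise of BCW that patients on either side of the threshold respond similarly. Our results are as follows.

1. We find the exact limiting minimax risk when $\log n=KT+\zeta\sqrt T+o(\sqrt T)$, and an estimator that attains it (Theorem 1). The lower bound covers every estimator, including GCW, BCW and their augmented versions.
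2. We find the corresponding limit when the outcomes of incompatible patients are discarded (Theorem 2). For each target error in $(0,1/2)$, borrowing divides the required sample size by $\exp\{(c+o(1))\sqrt T\}$, with an explicit $c>0$.
3. Under fair-coin randomization, any fixed number of bounded derivatives still yields a saving of only $\exp\{\Theta(\sqrt T)\}$ (Theorem 3). Higher-order borrowing therefore cannot improve the order of the exponent.
4. Under fair-coin randomization, unaugmented GCW saves at most $\exp\{O(T^{1/3})\}$, whatever its tuning constants (Theorem 4).

Section 2 sets up the model. Section 3 presents the estimator and the results, Section 4 evaluates the formulas in an example, and Section 5 discusses their scope. All proofs are in the supplementary materials.

## 2 Background

### 2.1 Threshold Regimes: Notation and Framework

At stage $t=1,\dots,T$ we observe covariates $X_t=(U_t,Z_t)$ and then a treatment $A_t\in\{0,1\}$. Here $U_t\in[-1,1]$ is the tailoring variable, centred at the threshold, and $Z_t$ collects the other covariates. The outcome $Y$ is observed last. The target regime is
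$$d(x)=\mathbb I(u\le 0),\qquad x=(u,z).$$
Write $\mathcal F_t$ for the history $(X_1,A_1,\dots,X_t,A_t)$.

We assume (A1) independent patients and causal identification, (A2) a Markov covariate density $p(x_t\mid x_{t-1},a_{t-1})$, (A3) propensities $e(a_t\mid x_t)$, and (A4) $Y\in[0,1]$. The functions $p$ and $e$ are known, bounded above and away from zero, and Lipschitz in the tailoring variables. Supplementary materials A gives the full statements. Treatment may affect later covariates, and the law of $Y$ may depend on all of $\mathcal F_T$.

Let $\mathbb E_d[\,\cdot\mid\mathcal F_t]$ denote expectation when $d$ is followed after stage $t$. This is defined from every history, compatible or not. Put $Q_t=\mathbb E_d[Y\mid\mathcal F_t]$, so that the value is $V(d)=Q_0$. The stage-$t$ treatment effect, or *blip* (Robins, 2004), is
$$\gamma_t(\mathcal F_{t-1},x)=Q_t(\mathcal F_{t-1},x,1)-Q_t(\mathcal F_{t-1},x,0).$$

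Fix $L>0$. The model $\mathcal M_T(L)$ consists of all conditional laws of $Y$ given $\mathcal F_T$ for which every map $u\mapsto\gamma_t(\mathcal F_{t-1},u,z)$ is $L$-Lipschitz. Blips need not vanish at the threshold, and their dependence on $z$ and on the past is unrestricted. The minimax risk with $n$ patients is
$$R_{n,T}=\inf_{\widehat V}\ \sup_{\mathcal M_T(L)}\big\{\mathbb E(\widehat V-V(d))^2\big\}^{1/2}.$$
The constant estimator $1/2$ shows that $R_{n,T}\le 1/2$.

### 2.2 Inverse Probability Weighting: The Critical Sample Size

The IPW weight is $W^{\mathrm I}=\prod_t\mathbb I\{A_t=d(X_t)\}/e(A_t\mid X_t)$. Define
$$K=\lim_{T\to\infty} T^{-1}\mathbb E_d\log W^{\mathrm I},\qquad \sigma^2=\lim_{T\to\infty} T^{-1}\operatorname{Var}_d(\log W^{\mathrm I}),$$
and let $f>0$ be the stationary density of $U_t$ at $0$ under $d$. Supplementary materials A shows that these exist. It also shows that $\sigma=0$ exactly for the *fair-coin design* $e\equiv1/2$, where $K=\log2$. We set
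$$\theta=\frac{\pi^2}{6L},\qquad \kappa=\frac{\sigma^2}{2\theta f}=\frac{3L\sigma^2}{\pi^2f},$$
and consider sample sizes satisfying
$$\log n=KT+\zeta\sqrt T+o(\sqrt T),\qquad \zeta\in\mathbb R.\tag{1}$$

### 2.3 Compatibility Weighting as a Randomized Regime

In Algorithm 1 of Si et al. (2025), the stage-$t$ GCW weight simplifies to $(1-\epsilon_t)/e(A_t\mid X_t)$ for a compatible treatment and $\epsilon_t/e(A_t\mid X_t)$ otherwise. Thus GCW is IPW for a regime that reverses $d$ with probability $\epsilon_t$, regardless of the distance to the threshold. Our estimator keeps this form and concentrates the reversals near the threshold, in the spirit of BCW.

## 3 Methodology

Section 3.1 constructs the estimator. Section 3.2 establishes its optimality, and Section 3.3 gives further limits on borrowing.

### 3.1 The Logistic Compatibility Weighting Estimator

#### 3.1.1 Logistic Compatibility Function

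Let $h_t>0$ be a width determined by $\mathcal F_{t-1}$. Write $[y]$ for $y$ clipped to $[-2\log T,2\log T]$. Define the randomized regime
$$q_t(1\mid x)=\frac1{1+\exp([\lambda_tu])},\qquad q_t(0\mid x)=1-q_t(1\mid x),\qquad \lambda_t=\frac{L\sqrt T}{h_t}.\tag{2}$$
Its cumulative weight and standardized log weight are
$$W_t=\prod_{j\le t}\frac{q_j(A_j\mid X_j)}{e(A_j\mid X_j)},\qquad S_t=\frac{\log W_t-Kt}{\sqrt T}.$$
Let $\mathbb P_q$ be the law of a patient treated according to $q$, and let $V(q)=\mathbb E_qY$. Since $W_T$ is the density of $\mathbb P_q$ with respect to the data law, $\mathbb EW_T=1$.

#### 3.1.2 The Estimator and Its Bias

For a small $\delta>0$, the logistic compatibility weighting (LCW) estimator is
$$\widehat V_{\mathrm{LCW}}=\frac12+\frac1n\sum_{i=1}^nW_{T,i}\,\mathbb I(S_{T,i}\le\zeta-\delta)\Big(Y_i-\frac12\Big).\tag{3}$$
Let $\varrho_{t-1}$ be the conditional density of $U_t$ at $0$ given $\mathcal F_{t-1}$.

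**Lemma 1 (Borrowing Bias).** Under (A1)–(A4), if the widths $h_t$ are bounded by a constant, then
$$\sup_{\mathcal M_T(L)}|V(q)-V(d)|\le\frac\theta T\sum_{t=1}^T\mathbb E_q[\varrho_{t-1}h_t^2]+O(T^{-1/4}).$$

With widths of order one, $q$ reverses about $\sqrt T$ decisions, and any one of them may have an effect of order one. The bias is controlled because reversals on opposite sides of the threshold cancel. See supplementary materials B.1.

#### 3.1.3 Width Selection

A heuristic explains the choice of widths. Under $q$, the process $S_t$ resembles a diffusion on $[0,1]$ with drift $-2\theta fh$ and volatility $\sigma$. Borrowing costs $\theta fh^2$ per unit time, and truncation costs up to $1/2$ if the process ends above $\zeta$. The optimal control is $h=J_s$, where $J(\tau,s)$ solves
$$\mathcal HJ:=J_\tau+\tfrac12\sigma^2J_{ss}-\theta fJ_s^2=0.\tag{4}$$

For $\sigma>0$, the logarithmic transformation (Fleming, 1978) solves (4):
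$$J(\tau,s)=-\kappa\log\mathbb E\exp\{-G(s+\sigma\sqrt{1-\tau}\,B)/\kappa\},\qquad B\sim\mathcal N(0,1).\tag{5}$$
We take $G$ smooth and nondecreasing, equal to $0$ below $\zeta-2\delta$ and to $1/2$ above $\zeta-\delta$. The widths are
$$h_t=J_s\big((t-1)/T,\,S_{t-1}\big)+T^{-1/4}.\tag{6}$$
Each patient's window therefore responds to the weight that the patient has accumulated.

For $\sigma=0$ we use the constant width
$$h_t=(2\delta-\zeta)_+/(2\theta f)+T^{-1/4}.\tag{7}$$

#### 3.1.4 Computational Algorithm

**Algorithm 1.** The inputs are the data, the propensities, $(K,\sigma,f)$, $L$, $\zeta$ and $\delta$.

1. Start each patient at $W_0=1$ and $S_0=0$.
2. For $t=1,\dots,T$, compute $h_t$ from (6) or (7) and $q_t$ from (2), and update $W_t$ and $S_t$.
3. Return (3).

No outcome regression is fitted.

### 3.2 Minimax Optimality

Let $\Phi$ be the standard normal distribution function, and let $\zeta_-=\max(-\zeta,0)$.

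**Theorem 1 (Exact Minimax Risk).** Under (A1)–(A4) and (1), with $L>0$ fixed, $R_{n,T}\to R(\zeta)$ as $T\to\infty$, where
$$R(\zeta)=\begin{cases}-\kappa\log\big\{\Phi(\zeta/\sigma)+e^{-1/(2\kappa)}\Phi(-\zeta/\sigma)\big\},&\sigma>0,\\[2mm] \min\Big\{\dfrac12,\ \dfrac{3L\zeta_-^2}{2\pi^2f}\Big\},&\sigma=0.\end{cases}$$
Whenever $R(\zeta)<1/2$, the LCW estimator attains this limit as $T\to\infty$ and then $\delta\downarrow0$.

The proof is in supplementary materials B.3 and B.4. For the lower bound, we use the solution of (4) a second time, to build outcome regressions. When $d$ is followed, $J(t/T,S_t)$ is nearly a martingale. Its blips have Lipschitz constant at most $L$, and it ends at zero on all trajectories likely to be sampled.

**Corollary 1 (Required Sample Size).** Assume (A1)–(A4), fix $L>0$ and $\varepsilon\in(0,1/2)$, and let $n^*(\varepsilon)$ be the least $n$ with $R_{n,T}\le\varepsilon$. Then $\log n^*(\varepsilon)=KT+\zeta_\varepsilon\sqrt T+o(\sqrt T)$, where
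$$\zeta_\varepsilon=\begin{cases}\sigma\,\Phi^{-1}\Big(\dfrac{e^{(1/2-\varepsilon)/\kappa}-1}{e^{1/(2\kappa)}-1}\Big),&\sigma>0,\\[3mm]-\pi\sqrt{2f\varepsilon/(3L)},&\sigma=0.\end{cases}$$

This follows by solving $R(\zeta)=\varepsilon$, since $R_{n,T}$ is nonincreasing in $n$ and $R$ is strictly decreasing wherever it lies in $(0,1/2)$.

To isolate the contribution of borrowing, let $R^\circ_{n,T}$ be the minimax risk over $\mathcal M_T(L)$ among estimators that use outcomes only from fully compatible patients. These estimators may use everyone's covariates and treatments.

**Theorem 2 (Risk without Borrowing).** Under the conditions of Theorem 1, $R^\circ_{n,T}\to\frac12\Phi(-\zeta/\sigma)$ if $\sigma>0$. If $\sigma=0$, the limit is $1/2$ for $\zeta<0$ and $0$ for $\zeta>0$.

The proof is in supplementary materials B.5. Without borrowing, $\zeta_\varepsilon$ is therefore replaced by $\zeta_\varepsilon^\circ=\sigma\Phi^{-1}(1-2\varepsilon)$. We have $\zeta_\varepsilon<\zeta^\circ_\varepsilon$ in every design; for $\sigma>0$ this is strict convexity of the exponential. The outcomes of incompatible patients thus divide the required sample size by
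$$\exp\{(\zeta_\varepsilon^\circ-\zeta_\varepsilon+o(1))\sqrt T\}.$$

### 3.3 Further Limits under Fair-Coin Randomization

#### 3.3.1 Higher-Order Borrowing

Let $\mathcal M_T^k(L)\subset\mathcal M_T(L)$ be the submodel whose blips have derivatives in $u$ of orders $1,\dots,k$, all bounded by $L$. A higher-order kernel of width $b$ has one-stage bias $O(b^{k+1})$. This suggests taking $b\asymp T^{-1/(k+1)}$, for a saving of order $T^{k/(k+1)}$ in the exponent. For $k\ge2$, no estimator achieves that saving.

**Theorem 3 (Saturation at One Derivative).** Assume (A1)–(A4) and $e\equiv1/2$. For each fixed $k\ge1$ and $L>0$ there is a constant $C$ such that the minimax risk over $\mathcal M^k_T(L)$ tends to $1/2$ whenever $n\le2^Te^{-C\sqrt T}$. For fixed $\varepsilon\in(0,1/2)$, the required sample size over $\mathcal M^k_T(L)$ is consequently $2^T\exp\{-\Theta(\sqrt T)\}$.

#### 3.3.2 Borrowing by Deviation Pattern

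Let $I_t=\mathbb I\{A_t\ne d(X_t)\}$. Call an estimator *pattern-based* if it uses only $(I_1,\dots,I_T,Y)$ from each patient. When $e\equiv1/2$ is known, this class contains GCW and normalized GCW for all tuning constants. It also contains every weighting by the number of matching stages.

**Theorem 4 (Limit of Pattern-Based Borrowing).** Assume (A1)–(A4) and $e\equiv1/2$, and fix $L>0$. There is a constant $C$ such that, whenever $n\le2^Te^{-CT^{1/3}}$, every pattern-based estimator has worst-case root mean squared error at least $1/2-o(1)$ over $\mathcal M_T(L)$.

Both theorems are proved in supplementary materials B.6. For example, take $n=\lfloor2^T\exp(-T^{0.4})\rfloor$ in the fair-coin design. The minimax risk tends to zero by Theorem 1, while the worst-case risk of GCW is asymptotically no better than that of ignoring the data.

## 4 Numerical Illustration

Let the $U_t$ be independent and uniform on $[-1,1]$, and let treatment be given with constant probability $e_1$. Then
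$$f=\tfrac12,\qquad K=-\tfrac12\log\{e_1(1-e_1)\},\qquad \sigma=\tfrac12|\operatorname{logit}e_1|.$$

**Table 1.** Asymptotic constants for $L=1$ and $\varepsilon=0.1$, evaluated from the formulas above.

| $e_1$ | $K$ | $\sigma$ | $\zeta_\varepsilon^\circ$ (no borrowing) | $\zeta_\varepsilon$ (optimal) | Saving in $\log n$, per $\sqrt T$ |
|---|---|---|---|---|---|
| 0.5 | 0.69 | 0 | 0 | −0.57 | 0.57 |
| 0.6 | 0.71 | 0.20 | 0.17 | −0.42 | 0.59 |
| 0.8 | 0.92 | 0.69 | 0.58 | 0.26 | 0.32 |

The fair-coin saving in $\log n$ is $\pi\sqrt{2m/3}$ with $m=f\varepsilon T/L$. This is the exponent of Hardy and Ramanujan (1918) for the number of partitions of $m$.

There is an informal reason for the match. Sort a patient's stages by $U_t$, so that the spacing near zero is about $1/(fT)$. Treatment sequences with the same number of treatments as the regime correspond to Young diagrams. A diagram of area $j$ changes the mean outcome by at most about $Lj/(fT)$, so the sequences worth borrowing are those of area at most $m$.

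## 5 Discussion

In the model studied here, borrowing leaves the leading exponent $KT$ unchanged and improves the $\sqrt T$ term by an explicit amount. The results support the proposal of Si et al. (2025) to borrow near the threshold, and they identify an optimal kernel and width. Under fair-coin randomization, covariate information beyond the deviation pattern is necessary for a saving of this order.

The results are asymptotic in $T$, at exponentially large sample sizes, and we make no claim about their accuracy for two or three stages. The estimator needs the propensities, $L$ and $(K,\sigma,f)$. The lower bounds remain valid when the design is unknown. They rely on outcomes that may depend on the entire trajectory, so stronger outcome models can be much easier. Theorems 3 and 4 are proved only for the fair-coin design. We do not determine the constant in Theorem 3 or whether the power $1/3$ in Theorem 4 is sharp.

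Several tools in the proofs are borrowed. Truncating the likelihood ratio and applying Markov's inequality to it follow Chatterjee and Diaconis (2018). The correction for Markov dependence is the perturbed test function method (Kushner, 1984). The conversion to an exact martingale is the classical multiplicative decomposition. Controlled diffusions have previously been used to study second-order limits in coding with feedback (Wagner, Shende and Altuğ, 2020).

---

# Supplementary Materials

## A Assumptions and Design Constants

Covariates take values in $[-1,1]\times\mathcal Z$, with reference measure $dx=du\,\nu(dz)$ for a probability measure $\nu$. The pair $(X_0,A_0)$ is fixed. The functions $p,e$ are known and, like the constant $C_0$, do not depend on $T$.

- **(A1)** Patients are i.i.d. Consistency and sequential ignorability hold, so the value is given by the g-formula $V(d)=\mathbb E_dY$.
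- **(A2)** Given $\mathcal F_{t-1}$, the covariate $X_t$ has density $p(\cdot\mid X_{t-1},A_{t-1})$. We have $C_0^{-1}\le p\le C_0$, and $p(u,z\mid u',z',a)$ is $C_0$-Lipschitz in $u$ and in $u'$.
- **(A3)** Given $\mathcal F_{t-1}$ and $X_t$, the treatment equals $a$ with probability $e(a\mid X_t)\ge C_0^{-1}$. The function $e(a\mid u,z)$ is $C_0$-Lipschitz in $u$.
- **(A4)** $Y\in[0,1]$.

For a bounded function $g(x,a)$, write $g_t=g(X_t,A_t)$ and
$$\mathcal Pg(x,a)=\int g(x',d(x'))\,p(x'\mid x,a)\,dx'.$$
The lower bound on $p$ is Doeblin's condition. Hence $\mathcal P^jg$ converges uniformly and geometrically to the stationary mean $\bar g$. The function $\Lambda g=\sum_{j\ge0}(\mathcal P^jg-\bar g)$ is therefore bounded, and
$$\Lambda g-\mathcal P\Lambda g=g-\bar g.\tag{A.1}$$
By (A2), $\mathcal P$ maps bounded functions to functions that are Lipschitz in $u$. Thus $\Lambda g$ is Lipschitz in $u$ whenever $g$ is.

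Define
$$\xi=-\log e,\qquad \chi=\Lambda\xi,\qquad v=\mathcal P(\chi^2)-(\mathcal P\chi)^2,\qquad \varrho(x,a)=\int p(0,z\mid x,a)\,\nu(dz).$$
All four functions are bounded and Lipschitz in $u$. We have $K=\bar\xi$ and $f=\bar\varrho$. The variables
$$D_t=\chi_t-(\mathcal P\chi)_{t-1}=\xi_t-K+(\mathcal P\chi)_t-(\mathcal P\chi)_{t-1}$$
satisfy $\mathbb E_d[D_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E_d[D_t^2\mid\mathcal F_{t-1}]=v_{t-1}$. Since $\sum_t(\xi_t-K)=\sum_tD_t+O(1)$, it follows that $\sigma^2=\bar v$.

Suppose $\sigma=0$. Then $v$ vanishes somewhere, and positivity of $p$ makes $\chi(x,d(x))$ almost everywhere constant. Hence $\mathcal P\chi$ is constant, and by (A.1) $e(d(x)\mid x)$ is almost everywhere constant. Continuity at $u=0$ forces this constant to be $1/2$. Thus $e\equiv1/2$ outside a $\nu$-null set of $z$, which we discard. Conversely, $e\equiv1/2$ gives $\chi=v=0$.

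## B Proofs of Lemmas and Theorems

Constants $C$ and terms $O(\cdot)$ may depend on the design, on $L$, on the bound for the widths and on the function $J$ in use. They are uniform over stages, histories and outcome laws. Write $p_t(x)=p(x\mid X_{t-1},A_{t-1})$ and
$$r_t(u)=q_t(1\mid x)-d(x)=\frac{\operatorname{sign}(u)}{1+\exp([\lambda_t|u|])}\qquad(u\ne0).$$
This function is odd. Bounded widths give $\lambda_t\ge\sqrt T/C$, so
$$\int_{-1}^1|r_t(u)|\,|u|^j\,du=O(T^{-(j+1)/2}),\qquad j=0,1,2.\tag{B.1}$$
The case $j=0$ and (A.1) give, for each fixed bounded $g$,
$$\mathbb E_q[(\Lambda g)_t-(\Lambda g)_{t-1}\mid\mathcal F_{t-1}]=\bar g-g_{t-1}+O(T^{-1/2}).\tag{B.2}$$
Under $\mathbb E_d$ this holds without error. We also use
$$\int_{\mathbb R}\frac{|y|}{1+e^{|y|}}\,dy=\int_{\mathbb R}\log(1+e^{-|y|})\,dy=2\sum_{j\ge1}\frac{(-1)^{j-1}}{j^2}=\frac{\pi^2}6.\tag{B.3}$$

### B.1 Proof of Lemma 1

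By the definition of $Q_t$,
$$b_t:=\mathbb E_q[Q_t-Q_{t-1}\mid\mathcal F_{t-1}]=\int r_t(u)\gamma_t(u,z)p_t(u,z)\,dx,$$
and $V(q)-V(d)=\sum_t\mathbb E_qb_t$. Write $b_t=b_t'+b_t''$, where $b_t'$ has $p_t(0,z)$ in place of $p_t(u,z)$.

Since $r_t$ is odd, we may subtract $\gamma_t(0,z)$ inside $b_t'$. By (B.3),
$$|b_t'|\le L\varrho_{t-1}\Big(\frac{\pi^2}{6\lambda_t^2}+T^{-2}\Big)=\frac{\theta\varrho_{t-1}h_t^2}{T}+O(T^{-2}).$$
Since $p_t$ is Lipschitz and bounded below,
$$|b_t''|\le C\,\mathbb E_q\big[|r_t(U_t)|\,|\gamma_t|\,|U_t|\ \big|\ \mathcal F_{t-1}\big].$$

It remains to show that the terms $b_t''$ have a negligible sum. From $|\gamma_t|\le1$ and (B.1) we first obtain $|b_t|\le C/T$. Because $0\le Q_t\le1$,
$$\sum_t\mathbb E_q(Q_t-Q_{t-1})^2=\mathbb E_qQ_T^2-Q_0^2-2\sum_t\mathbb E_q[Q_{t-1}b_t]\le C.$$
Given $\mathcal F_{t-1}$ and $X_t$, the variance of $Q_t$ under $q$ is $|r_t|(1-|r_t|)\gamma_t^2\ge|r_t|\gamma_t^2/2$. Hence $\sum_t\mathbb E_q[|r_t|\gamma_t^2]\le C$. Cauchy–Schwarz and (B.1) now yield
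$$\sum_t\mathbb E_q|b_t''|\le C\Big(\sum_t\mathbb E_q[|r_t|\gamma_t^2]\Big)^{1/2}\Big(\sum_t\mathbb E_q[|r_t|U_t^2]\Big)^{1/2}=O(T^{-1/4}).\qquad\square$$

### B.2 Three Auxiliary Lemmas

Put
$$\ell_t=\log q_t(A_t\mid X_t),\qquad \Delta_t=\ell_t+D_t,\qquad \widetilde S_t=S_t+T^{-1/2}(\mathcal P\chi)_t.$$
Then $\widetilde S_t-\widetilde S_{t-1}=\Delta_t/\sqrt T$ and $\widetilde S_t-S_t=O(T^{-1/2})$.

In Lemmas 2 and 3, $\mathbb E_*$ denotes either $\mathbb E_d[\,\cdot\mid\mathcal F_{t-1}]$, in which case $c=1$, or $\mathbb E_q[\,\cdot\mid\mathcal F_{t-1}]$, in which case $c=2$.

**Lemma 2 (One-Step Moments).** For bounded widths and every history,
$$\mathbb E_*\Delta_t=-\frac{c\,\theta\varrho_{t-1}h_t}{\sqrt T}+O(T^{-1}),\qquad \mathbb E_*\Delta_t^2=v_{t-1}+O(T^{-1/2}),\qquad \mathbb E_*|\Delta_t|^3=O(1).$$

*Proof.* Let $y=[\lambda_t|U_t|]$. Then $-\ell_t=\log(1+e^{-y})+I_ty$. Given $X_t$, the probability that $I_t=1$ is zero under $d$ and $1/(1+e^y)$ under $q$. Integrating over $U_t$ gives $\mathbb E_*|\ell_t|^j=O(T^{-1/2})$ for $j=1,2,3$.

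In the integral for $\mathbb E_*\ell_t$, removing the clipping costs $O(T^{-2}\log T)$. Replacing $p_t(u,z)$ by $p_t(0,z)$ and extending the integral to $u\in\mathbb R$ costs $O(\lambda_t^{-2})$. By (B.3),
$$\mathbb E_*\ell_t=-\frac{c\pi^2\varrho_{t-1}}{6\lambda_t}+O(T^{-1})=-\frac{c\,\theta\varrho_{t-1}h_t}{\sqrt T}+O(T^{-1}).$$

Under $d$, the bounded variable $D_t$ has conditional mean $0$ and second moment $v_{t-1}$. Under $q$, its second moment changes by $O(T^{-1/2})$, by (B.1). Its mean becomes
$$\int r_t(u)\{\chi(x,1)-\chi(x,0)\}p_t(x)\,dx.$$
This is $O(T^{-1})$ by (B.1), because $r_t$ is odd and the remaining factor is Lipschitz in $u$. Combining the estimates proves the lemma. $\square$

Call $J:[0,1]\times\mathbb R\to[0,1/2]$ *admissible* if it is smooth, each of its derivatives is bounded, and $J_s\ge0$. For such a $J$, define the widths by (6) and set
$$\Psi_t=J+\frac1T\Big\{\frac12J_{ss}\,(\Lambda v)_t-\theta J_s^2\,(\Lambda\varrho)_t\Big\},$$
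with $J$ and its derivatives evaluated at $(t/T,\widetilde S_t)$.

**Lemma 3 (Drift Identity).** For admissible $J$ and every history,
$$\mathbb E_*[\Psi_t-\Psi_{t-1}]=\frac1T\,\mathcal HJ\Big(\frac{t-1}T,\widetilde S_{t-1}\Big)-\frac{(c-1)\,\theta\varrho_{t-1}h_t^2}{T}+O(T^{-5/4}).$$

*Proof.* Evaluate all derivatives at $((t-1)/T,\widetilde S_{t-1})$. Taylor's theorem and Lemma 2 show that the leading term of $\Psi$ has mean increment
$$T^{-1}\big\{J_\tau-c\,\theta\varrho_{t-1}h_tJ_s+\tfrac12v_{t-1}J_{ss}\big\}+O(T^{-3/2}).$$
In one step, the coefficients $J_{ss}$ and $J_s^2$ change by $O((1+|\Delta_t|)/\sqrt T)$. By (B.2), the remaining term of $\Psi$ therefore has mean increment
$$T^{-1}\big\{\tfrac12(\sigma^2-v_{t-1})J_{ss}-\theta(f-\varrho_{t-1})J_s^2\big\}+O(T^{-3/2}).$$
The sum is $T^{-1}\{\mathcal HJ+\theta\varrho_{t-1}(J_s^2-c\,h_tJ_s)\}+O(T^{-3/2})$. Finally, $J_s=h_t+O(T^{-1/4})$. $\square$

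**Lemma 4 (Two-Point Bound).** Let $M_t\in[0,1/2]$ be functions of $\mathcal F_t$ with $\mathbb E_d[M_t\mid\mathcal F_{t-1}]=M_{t-1}$ from every history. The two outcome laws $Y\sim\mathrm{Bernoulli}(1/2\pm M_T)$ have $Q_t=1/2\pm M_t$. Under at least one of them, any estimator has root mean squared error at least $M_0(1-\mathrm{TV})$. Here $\mathrm{TV}$ is the total variation distance between the two laws of the data that the estimator uses, and $\mathrm{TV}\le n\,\mathbb P(M_T>0)$.

*Proof.* Backward induction gives the formula for $Q_t$, so the two values are $V_\pm=1/2\pm M_0$. By the triangle inequality,
$$\mathbb E_+|\widehat V-V_+|+\mathbb E_-|\widehat V-V_-|\ge2M_0\int\min(d\mathbb P_+,d\mathbb P_-)=2M_0(1-\mathrm{TV}).$$
The two samples can be coupled to agree unless some patient has $M_T>0$. $\square$

### B.3 Proof of Theorem 1: Upper Bound

Since $\mathbb EW_T=1$, condition (1) gives
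$$\operatorname{Var}(\widehat V_{\mathrm{LCW}})\le\frac{\exp\{KT+(\zeta-\delta)\sqrt T\}}{4n}\to0.$$
Also $|\mathbb E\widehat V_{\mathrm{LCW}}-V(q)|\le\frac12\mathbb P_q(S_T>\zeta-\delta)$. By Lemma 1, the worst-case root mean squared error is at most
$$\frac\theta T\sum_t\mathbb E_q[\varrho_{t-1}h_t^2]+\frac12\mathbb P_q(S_T>\zeta-\delta)+o(1).\tag{B.4}$$

**The case $\sigma>0$.** Write (5) as $J=-\kappa\log\omega$. The function $\omega$ takes values in $[e^{-1/(2\kappa)},1]$, is nonincreasing in $s$, has bounded derivatives, and satisfies $\omega_\tau+\frac12\sigma^2\omega_{ss}=0$. Hence $J$ is admissible, $J(1,\cdot)=G$, and
$$\mathcal HJ=\big(\tfrac12\sigma^2\kappa-\theta f\kappa^2\big)(\omega_s/\omega)^2=0.$$
Summing Lemma 3 under $q$, and using $\widetilde S_t-S_t=O(T^{-1/2})$, gives
$$\mathbb E_qG(S_T)+\frac\theta T\sum_t\mathbb E_q[\varrho_{t-1}h_t^2]=J(0,0)+O(T^{-1/4}).$$
Since $G(s)\ge\frac12\mathbb I(s>\zeta-\delta)$, the bound (B.4) is at most $J(0,0)+o(1)$. By dominated convergence, $J(0,0)\to R(\zeta)$ as $\delta\downarrow0$.

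**The case $\sigma=0$.** The widths (7) converge to $h=(2\delta-\zeta)_+/(2\theta f)$. By (B.2), the sum $\sum_t(\varrho_{t-1}-f)$ equals a martingale with bounded increments plus $O(\sqrt T)$. Hence $T^{-1}\sum_t\varrho_{t-1}\to f$ in mean square under $q$.

Here $\widetilde S_t=S_t$ and $v=0$. By Lemma 2, the martingale part of $S_T$ has variance $O(T^{-1/2})$, and
$$S_T\to-2\theta fh\le\zeta-2\delta\quad\text{in }\mathbb P_q\text{-probability}.$$
Thus (B.4) tends to $\theta fh^2=(2\delta-\zeta)_+^2/(4\theta f)$. As $\delta\downarrow0$ this tends to $3L\zeta_-^2/(2\pi^2f)$. The constant estimator supplies the bound $1/2$. $\square$

### B.4 Proof of Theorem 1: Lower Bound

We first show that
$$\liminf_{T\to\infty}R_{n,T}\ge J(0,0)\tag{B.5}$$
for every admissible $J$ such that $\mathcal HJ\ge0$ and $J(1,s)=0$ for $s\le\zeta+\delta$. Use this $J$ to define $h_t$, $q_t$, $W_t$ and $\Psi_t$ as functions of the history.

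**Step 1: An exact martingale.** By Lemma 3 there is a constant $C_1$ such that, from every history,
$$\mathbb E_d[\Psi_t\mid\mathcal F_{t-1}]\ge\Psi_{t-1}-C_1T^{-5/4},\qquad|\Psi_t-J(t/T,\widetilde S_t)|\le C_1/T.$$
Define
$$N_t=\big\{\Psi_t-C_1/T-C_1(T-t)T^{-5/4}\big\}_+.$$
Then $0\le N_t\le J(t/T,\widetilde S_t)\le1/2$ and $N_0\to J(0,0)$. Jensen's inequality gives $\mathbb E_d[N_t\mid\mathcal F_{t-1}]\ge N_{t-1}$. With the convention $0/0=0$, put
$$\beta_t=\frac{N_{t-1}}{\mathbb E_d[N_t\mid\mathcal F_{t-1}]}\in[0,1],\qquad M_t=N_t\prod_{j\le t}\beta_j.$$
Each $\beta_t$ is a function of $\mathcal F_{t-1}$. Hence $M$ satisfies the hypothesis of Lemma 4, with $M_0=N_0$.

**Step 2: The blips are $L$-Lipschitz.** The blips of the two outcome laws are
$$\pm\Big(\prod_{j\le t}\beta_j\Big)\{N_t(\mathcal F_{t-1},x,1)-N_t(\mathcal F_{t-1},x,0)\}.$$
The product lies in $[0,1]$ and does not involve $x$. Fix $\mathcal F_{t-1}$ and $z$. All functions below are Lipschitz in $u$, so it suffices to bound derivatives almost everywhere.

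We have $|\partial_u\log q_t(a\mid x)|\le\lambda_tq_t(1-a\mid x)$. Therefore
$$\sum_{a=0}^1|\partial_u\widetilde S_t(u,a)|\le\frac{\lambda_t+C}{\sqrt T}=\frac L{h_t}+\frac C{\sqrt T}.$$
Clipping ensures that $|\widetilde S_t-S_{t-1}|\le CT^{-1/2}\log T$. For large $T$, the partial derivative of $\Psi_t$ with respect to its argument $\widetilde S_t$ is thus bounded in absolute value by
$$J_s\big((t-1)/T,S_{t-1}\big)+CT^{-1/2}\log T\le h_t-\tfrac12T^{-1/4}.$$
The direct dependence of $\Psi_t$ on $u$, through $\Lambda v$ and $\Lambda\varrho$, contributes $O(1/T)$. Taking a positive part does not increase the absolute derivative. The Lipschitz constant of each blip is consequently at most
$$\Big(h_t-\tfrac12T^{-1/4}\Big)\Big(\frac L{h_t}+\frac C{\sqrt T}\Big)+\frac CT\le L-\frac{LT^{-1/4}}{2h_t}+O(T^{-1/2}).$$
Since $h_t$ is bounded above, this is less than $L$ for large $T$. Both laws therefore belong to $\mathcal M_T(L)$.

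**Step 3: The two laws are indistinguishable.** If $M_T>0$, then $J(1,\widetilde S_T)>0$, so $\widetilde S_T>\zeta+\delta$. This implies $\log W_T\ge KT+(\zeta+\delta)\sqrt T-C$. Since $\mathbb EW_T=1$, Markov's inequality and (1) give
$$n\,\mathbb P(M_T>0)\le\exp\{-\delta\sqrt T+o(\sqrt T)\}\to0.$$
Lemma 4 now proves (B.5).

**Step 4: Choice of $J$.** If $\sigma>0$, take (5) with $G$ smooth and nondecreasing, equal to $0$ below $\zeta+\delta$ and to $1/2$ above $\zeta+2\delta$. As in Section B.3, $J$ is admissible, $\mathcal HJ=0$, and $J(0,0)\to R(\zeta)$ as $\delta\downarrow0$.

If $\sigma=0$, only $\zeta<0$ needs proof. Take $0<\delta<-\zeta$ and $h=-(\zeta+\delta)/(2\theta f)$. Choose a smooth $G:\mathbb R\to[0,1/2]$ that vanishes on $(-\infty,0]$, is eventually constant, and satisfies
$$0\le G'\le1,\qquad G(y)\ge\min(y,1/2)-\delta.$$
Set
$$J(\tau,s)=G\big(h(s-\zeta-\delta)-\theta fh^2(1-\tau)\big).$$
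This function is admissible, meets the terminal condition, and has $\mathcal HJ=\theta fh^2G'(1-G')\ge0$. Moreover,
$$J(0,0)\ge\min\Big\{\frac12,\frac{(\zeta+\delta)^2}{4\theta f}\Big\}-\delta.$$
Letting $\delta\downarrow0$ completes the proof. $\square$

### B.5 Proof of Theorem 2

In this proof, let $S_t=T^{-1/2}\sum_{j\le t}(\xi_j-K)$. On compatible trajectories, $W^{\mathrm I}=\exp(KT+\sqrt T\,S_T)$.

**Upper bound.** Use (3) with $W^{\mathrm I}$ in place of $W_T$. The variance tends to zero as before, and the bias is at most $\frac12\mathbb P_d(S_T>\zeta-\delta)$.

We have $S_T=T^{-1/2}\sum_tD_t+o(1)$. Under $d$, the $D_t$ are bounded martingale differences, and $T^{-1}\sum_tv_{t-1}\to\sigma^2$ in probability by (B.2). The martingale central limit theorem gives $S_T\Rightarrow\mathcal N(0,\sigma^2)$. Letting $\delta\downarrow0$ gives the stated upper bounds.

**Lower bound for $\sigma>0$.** Replace $\ell_t$ by $0$, and replace $\theta$ by $0$ in $\Psi_t$ and $\mathcal H$. Then $\Delta_t=D_t$, and the proof of Lemma 3 under $d$ applies unchanged. Take $J(\tau,s)=\mathbb E\,G(s+\sigma\sqrt{1-\tau}\,B)$, with $G$ as in the first part of Step 4. This function solves the modified equation $\mathcal HJ=0$.

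Construct $M$ as in Step 1. Now $|\partial_u\widetilde S_t|=O(T^{-1/2})$, so the blips have Lipschitz constant $O(T^{-1/2})$, which is below $L$ for large $T$.

The usable data can be coupled to agree unless some compatible patient has $M_T>0$. Markov's inequality for $W^{\mathrm I}$ shows, as in Step 3, that this event has probability tending to zero. Lemma 4 gives $\liminf R^\circ_{n,T}\ge J(0,0)$, which tends to $\frac12\Phi(-\zeta/\sigma)$ as $\delta\downarrow0$.

**Lower bound for $\sigma=0$ and $\zeta<0$.** Take $M_t\equiv1/2$, so that all blips vanish. The probability of observing any compatible patient is at most $n2^{-T}\to0$, and Lemma 4 applies. $\square$

### B.6 Proofs of Theorems 3 and 4

**A common construction.** Let $\varphi$ be smooth and odd, with $y\le\varphi(y)\le1$ on $[0,1]$ and $\varphi=1$ on $[1,\infty)$. For example, clip $2y$ to $[-1,1]$ and convolve with a smooth even density supported in $[-1/4,1/4]$.

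Given $k$, choose $w_0$ so large that $\|\varphi^{(j)}\|_\infty w_0^{-j}\le2L$ for $1\le j\le k$. Starting from $M_0=1/2$, define
$$M_t=M_{t-1}\big\{1-I_t\,|\varphi(U_t/w_{t-1})|\big\},\qquad w_t=w_0(2M_t)^{1/k}.$$
Once $M$ reaches zero, it stays there. It is constant while $d$ is followed, so Lemma 4 applies, with values $0$ and $1$.

When $M_{t-1}>0$, the blips are $\mp M_{t-1}\varphi(u/w_{t-1})$. For $1\le j\le k$, their $j$th derivatives are bounded by
$$\tfrac12(2M_{t-1})^{1-j/k}\,w_0^{-j}\,\|\varphi^{(j)}\|_\infty\le L.$$
When $M_{t-1}=0$, the blips vanish. Both laws thus lie in $\mathcal M^k_T(L)$.

Suppose that $M_T>0$. At every deviation we then have $|U_t|<w_{t-1}$ and
$$w_t\le w_{t-1}\big(1-|U_t|/w_{t-1}\big)^{1/k}\le w_{t-1}-|U_t|/k.$$
Summing over deviations shows that
$$M_T>0\quad\Longrightarrow\quad\sum_tI_t|U_t|\le kw_0.\tag{B.6}$$

**Proof of Theorem 3.** Given $\mathcal F_{t-1}$, the indicator $I_t$ is a fair coin independent of $X_t$, and $U_t$ has density at most $C_0$. Hence
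$$\mathbb E\big[e^{-\sqrt T\,I_t|U_t|}\mid\mathcal F_{t-1}\big]\le\tfrac12\big(1+2C_0/\sqrt T\big).$$
By (B.6) and Markov's inequality,
$$\mathbb P(M_T>0)\le2^{-T}\exp\{(kw_0+2C_0)\sqrt T\}.$$
Lemma 4 proves the first assertion with $C=kw_0+2C_0+1$. The upper bound on the sample size follows from Corollary 1, because $\mathcal M_T^k(L)\subset\mathcal M_T(L)$. $\square$

**Proof of Theorem 4.** Take $k=1$. We may generate a trajectory by first drawing the fair coins $I=(I_1,\dots,I_T)$, and then drawing covariates in order, reversing $d$ whenever $I_t=1$.

Conditional on a pattern with $j$ deviations, the $j$ corresponding values of $U_t$ have joint density at most $C_0^j$. The $\ell_1$ ball of radius $w_0$ in $\mathbb R^j$ has volume $(2w_0)^j/j!$. By (B.6),
$$\mu(I):=\mathbb E[M_T\mid I]\le\frac{(2C_0w_0)^j}{2\,j!}.$$
Put $b=(4C_0^2w_0^2T)^{1/3}$. Since $\binom Tj\le T^j/j!$,
$$4\,\mathbb E\mu(I)^2\le2^{-T}\sum_{j\ge0}\Big(\frac{b^j}{j!}\Big)^3\le2^{-T}e^{3b}.$$

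Given $I$, the outcome is $\mathrm{Bernoulli}(1/2\pm\mu(I))$. The Hellinger affinity between the two laws of $(I,Y)$ is therefore
$$\mathbb E\sqrt{1-4\mu(I)^2}\ge1-2^{-T}e^{3b}.$$
For $n$ patients the affinity is at least $1-n2^{-T}e^{3b}$. This tends to one when $n\le2^Te^{-CT^{1/3}}$ with $C>3(4C_0^2w_0^2)^{1/3}$. The total variation distance then tends to zero, and Lemma 4 gives risk at least $1/2-o(1)$. $\square$
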